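# The Exact Gaussian Approximation Error Behind Expected Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Adversarial Risk (EAR) is the probability that sampling noise lets a wrong class win a local majority vote. Its analysis rests on a Gaussian approximation of class-count differences over convex sets. Recent Berry–Esseen inequalities give the worst-case order of the error. We determine its value. If the $K$ classes have expected local counts $\nu_1,\dots,\nu_K$, the error equals $2\Phi(\kappa\theta/2)-1+O(\eta)$, where $\theta^2=\sum_k\nu_k^{-1}$, $\eta^4=\sum_k\nu_k^{-2}$, and the remainder has an absolute constant. The number $\kappa\approx0.260$ comes from projecting the third Hermite polynomial onto the cone of convex functions. This gives the sharp leading constant for many classes, and the full limiting curve at the scale where the approximation breaks down. For the single event that defines EAR, we also obtain the optimal dependence on $K$, which is logarithmic.

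## 1 Introduction

A classifier trained on finitely many examples can be wrong at a point simply because the best class was undersampled nearby. Anonymous (2027) formalizes this effect as Expected Adversarial Risk and uses it to study adversarial purification. The main theorem of that paper compares the local count differences with a Gaussian vector, uniformly over convex sets. Its error bound is
$$O\!\left(\frac{K^{3/2}(K-1)^{1/4}}{\lambda_0^{3/2}\sqrt{n_{\rm eff}}}\right),\tag{1}$$
where $n_{\rm eff}$ is the expected local sample size and $\lambda_0$ is a lower bound on the eigenvalues of the normalized covariance. For classes of equal mass, (1) is of order $K^{13/4}/\sqrt{n_{\rm eff}}$.

General results already improve on (1). In the same example, the fourth-moment inequality of Zhilova (2026) gives $14.81\,K/\sqrt{n_{\rm eff}}$, and her simplex example shows that this order is optimal. These results determine the error only up to constant factors. In particular, they do not give its limit when $n_{\rm eff}$ is proportional to $K^2$.

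In this paper, we compute that limit. Each count is slightly skewed, and the skewness accumulates over the classes. We show that a convex set can detect only the convex part of this skewness, and that the discreteness of the counts has a smaller effect.

The contributions are the following.

- We give a two-sided, finite-sample formula for the convex-set error, valid for every sample size and all positive class masses (Theorem 1). For equal masses the error is $2\Phi(\kappa K/(2\sqrt{n_{\rm eff}}))-1+O(K^{3/4}/\sqrt{n_{\rm eff}})$. The classical multinomial distribution is a special case.
- For EAR itself in a small neighborhood, we prove an error bound of order $\log K$ divided by the square root of the largest expected count. The factor $\log K$ is optimal (Theorem 2), whereas the general bound for rectangles gives $\log^{3/2}K$.

## 2 Preliminaries

**Local class counts.** Fix a ball around a query point, and draw $n$ independent labeled examples. Let $p_k>0$ be the probability that an example lies in the ball and has label $k$, and let $N_k$ count such examples. Put
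$$p_{\rm loc}=\sum_{k=1}^Kp_k,\qquad p_0=1-p_{\rm loc},\qquad \nu_k=np_k,\qquad n_{\rm eff}=np_{\rm loc}.$$
Fix a class $k^\star$ of largest mass. Let $D_n=(N_j-N_{k^\star})_{j\ne k^\star}$. Its covariance $n\Sigma_V$ is positive definite, and we set
$$W_n=(n\Sigma_V)^{-1/2}(D_n-\mathbb ED_n),\qquad G\sim\mathcal N(0,I_{K-1}).$$
EAR is $P_{\rm adv}=\mathbb P(\max_{j\ne k^\star}N_j\ge N_{k^\star})$. Its Gaussian approximation $\widetilde P_{\rm adv}$ is the same probability for a Gaussian vector with the mean and covariance of $N$.

**Distances.** We write
$$d_c(U,V)=\sup_{A\text{ convex Borel}}|\mathbb P(U\in A)-\mathbb P(V\in A)|,$$
and $d_{\rm TV}$ for the supremum over all Borel sets. Thus (1) is a bound on $d_c(W_n,G)$. The distance $d_c$ does not increase when an affine map is applied, or when the same independent noise is added, to both vectors.

The standard normal density and distribution function are $\phi$ and $\Phi$. The standard Gaussian measure in any dimension is $\gamma$, and norms and inner products of functions refer to $\gamma$. The vector $Z$ is standard Gaussian in $\mathbb R^K$. The constants $c$, $C$, and those in $O(\cdot)$ are absolute.

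**Two scales.** Define
$$\varepsilon_k=\nu_k^{-1/2},\qquad \theta=\Big(\sum_k\varepsilon_k^2\Big)^{1/2},\qquad \eta=\Big(\sum_k\varepsilon_k^4\Big)^{1/4}.$$
They satisfy
$$\sqrt{K/n_{\rm eff}}\le\max_k\varepsilon_k\le\eta\le\theta,\qquad \sum_k\varepsilon_k^3\le\theta\eta^2.\tag{2}$$
For equal masses, $\theta=K/\sqrt{n_{\rm eff}}$ and $\eta=K^{-1/4}\theta$.

**Standardized counts.** Let $\widehat N_k=\varepsilon_k(N_k-\nu_k)$, and put
$$s=\big(\sqrt{p_k/p_{\rm loc}}\big)_{k\le K},\qquad P=I-ss^\top,\qquad B=P+\sqrt{p_0}\,ss^\top.$$
Then $\operatorname{Cov}(\widehat N)=B^2$. Moreover, $W_n=T\widehat N$ for a linear map $T$ whose kernel is spanned by $\boldsymbol\varepsilon=(\varepsilon_k)_{k\le K}$. Hence $TBZ$ has the law of $G$.

## 3 The Exact Error over Convex Sets

We first define the constant $\kappa$. We then treat independent skewed coordinates, and finally the class counts.

### 3.1 The convex part of skewness

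To first order, a standardized Poisson count with mean $\varepsilon^{-2}$ has the shape $(1+\varepsilon h)\phi$, where
$$h(x)=(x^3-3x)/6.$$

**Definition 3.1 (Error profile).** *Let $f$ be the projection of $h$ onto the cone of convex functions in $L^2(\gamma)$. Define*
$$\kappa=\|f\|_2,\qquad \Psi(\theta)=2\Phi(\kappa\theta/2)-1.$$

Appendix A.1 computes $f$. Write $m=\phi(b)/\Phi(b)$, and let $b\in(1,2)$ solve
$$b^3-3b+(4b^2-1)m+3bm^2=0.\tag{3}$$
With $\alpha=-3bm^2-(b^2-1)m$ and $\beta=-3bm$,
$$f(x)=\begin{cases}(\alpha+\beta x)/6,&x\le b,\\ h(x),&x\ge b.\end{cases}\tag{4}$$
Integration gives $\kappa^2=(1-\Phi(b))/6+b\phi(b)(b^2+1+bm)/12$. Numerically, $b\approx1.478$ and $\kappa\approx0.260$, whereas $\|h\|_2\approx0.408$.

### 3.2 Warm-up: independent skewed coordinates

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$h_\varepsilon(x)=\frac{\big(\chi(\varepsilon^{1/6}x)\,x\phi(x)\big)''}{6\phi(x)},\qquad \rho_\varepsilon=(1+\varepsilon h_\varepsilon)\phi.$$
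Then $h_\varepsilon=h$ for $|x|\le\varepsilon^{-1/6}$. There is an absolute constant $\eta_0>0$ such that $\rho_\varepsilon$ is a log-concave probability density for $\varepsilon\le\eta_0$. When $\eta\le\eta_0$, let $X$ have independent coordinates with densities $\rho_{\varepsilon_k}$.

**Proposition 1 (Independent coordinates).** *If $\eta\le\eta_0$, then $|d_c(X,Z)-\Psi(\theta)|\le C\eta$. The supremum defining $d_c(X,Z)$ is attained up to $C\eta$ by the convex set*
$$A_*=\Big\{x:\sum_k\varepsilon_kf(x_k)\le\kappa^2\theta^2/2\Big\}.$$

**Remark (Why the projection appears).** Replacing $h$ by $f$ spreads out each coordinate in the convex order. We show that this spreading raises the probability of any convex set by at most $C\eta$. After the replacement, the total variation distance to the Gaussian is only $\Psi(\theta)+O(\eta)$. The proof is in Appendix A.2.

### 3.3 Generalization to $K$-class counts

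**Theorem 1 (Exact convex-set error).** *For all $K\ge2$, $n\ge1$, and positive $p_1,\dots,p_K$ with $p_{\rm loc}\le1$,*
$$\Big|\,d_c(W_n,G)-\big(2\Phi(\kappa\theta/2)-1\big)\Big|\le C\eta.\tag{5}$$
*If $\eta\le\eta_0$, the log-concave vector $TBX$ satisfies*
$$d_c(W_n,TBX)\le C\eta.\tag{6}$$

The proof is in Appendix A.3. When $p_{\rm loc}=1$, the vector $D_n$ determines $N$ affinely, so (5) gives the convex-set error in the classical multinomial central limit theorem. The next statement follows directly from (5).

**Corollary 1 (Sharp constant and limiting curve).** *Consider any sequence of models with $\eta/\theta\to0$.*

1. *If $\theta\to0$, then $d_c(W_n,G)/\theta\to\kappa/\sqrt{2\pi}\approx0.104$.*
2. *If $\theta\to t\in(0,\infty)$, then $d_c(W_n,G)\to2\Phi(\kappa t/2)-1$.*

The condition $\eta/\theta\to0$ holds, for example, when $K\to\infty$ and the ratios of the class masses stay bounded.

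**Comparison for equal masses.** Let $K\ge3$. The best value of $\lambda_0$ is $1/K$. A whitened summand has squared norm $(K-1)/p_{\rm loc}$ with probability $p_{\rm loc}$ and is zero otherwise. The available results therefore read as follows.

| Result | Conclusion for $d_c(W_n,G)$ |
|---|---|
| Anonymous (2027) | $\le CK^{13/4}/\sqrt{n_{\rm eff}}$ |
| Bentkus (2003) | $\le CK^{7/4}/\sqrt{n_{\rm eff}}$ |
| Ling (2026) | $\le CK^{3/2}/\sqrt{n_{\rm eff}}$ |
| Zhilova (2026) | $\le14.81\,K/\sqrt{n_{\rm eff}}$ |
| Theorem 1 | $=\Psi(K/\sqrt{n_{\rm eff}})+O(K^{3/4}/\sqrt{n_{\rm eff}})$ |

At $n_{\rm eff}=K^2$, the earlier upper bounds exceed one, while the true error converges to $\Psi(1)\approx0.103$. The approximation (6) remains accurate for $K=o(n_{\rm eff}^{2/3})$, beyond the Gaussian range $K=o(n_{\rm eff}^{1/2})$.

**Remark (Scope).** If $K$ is bounded, or a few rare classes dominate $\theta$, then $\eta$ is comparable to $\theta$ and (5) gives only $O(\theta)$. Earlier bounds can be smaller in that regime. We do not compute $C$ or claim that the remainder is optimal.

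## 4 The Error for the EAR Event

Theorem 1 concerns the worst convex set. EAR involves a single orthant, for which the error is much smaller. Let $\nu_\star=np_{k^\star}$. When $p_{\rm loc}\le1/2$, the rectangle inequality of Chernozhukov et al. (2026) bounds this error by $C\log^{3/2}(eK)/\sqrt{\nu_\star}$. Their exponent is optimal for general rectangles, but it can be lowered here.

**Theorem 2 (Optimal EAR approximation).** *If $p_{\rm loc}\le1/2$, then*
$$|P_{\rm adv}-\widetilde P_{\rm adv}|\le\frac{C\log(eK)}{\sqrt{\nu_\star}}.$$
*For every sufficiently large $K$, there are $n$ and class masses with $p_{\rm loc}\le1/2$ for which $P_{\rm adv}-\widetilde P_{\rm adv}\ge c\log K/\sqrt{\nu_\star}$.*

The bound involves neither $\lambda_0$ nor the masses of the rare classes. The proof is in Appendix B.

## 5 Related work

**Berry–Esseen bounds over convex sets.** Bentkus (2003) proved a third-moment bound with a factor $d^{1/4}$ in dimension $d$, and Ling (2026) removed that factor. Fang and Koike (2020) obtained fourth-moment bounds. The closest work is Zhilova (2026), who proves a dimension-free fourth-moment bound and lower bounds of matching order. Her lower bounds already use convex sublevel sets to accumulate third-order effects. We identify the best such test and show that no convex set does better, up to $C\eta$.

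**Multinomial approximation.** Carter (2002) and Ouimet (2021) compare a multinomial vector, smoothed by uniform noise, with a Gaussian in total variation. We use the related device of unbiased random rounding, together with the classical representation of a multinomial vector as conditioned Poisson variables. Theorem 2 uses quantile coupling in the tradition of Komlós, Major and Tusnády (1975).

**Convex geometry and shape constraints.** Our boundary estimate (10) is an analogue of the Gaussian perimeter bounds of Ball (1993) and Nazarov (2003). Characterizing a convex projection by a twice-integrated residual is standard in shape-constrained estimation (Groeneboom et al., 2001). Convex order plays a similar role for log-concave projections (Dümbgen et al., 2011). Lemma 3 is a quantitative form of Le Cam's local asymptotic normality calculation.

## 6 Conclusion

The Gaussian approximation behind EAR has convex-set error $\Psi(\theta)+O(\eta)$. With many classes of comparable mass, this determines the leading constant and the whole transition at $n_{\rm eff}\asymp K^2$. For EAR itself, the number of classes costs a factor $\log K$ in the worst case. The optimal order of the remainder in (5) is left open.

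## A Proofs of Section 3

Throughout this appendix $\eta\le\eta_0$, where $\eta_0$ is sufficiently small. For larger $\eta$, (5) is trivial. The lemmas also allow $K=1$. We use four standard facts.

- **Univariate normal approximation** (Chen et al., 2011). Consider a sum of independent centered variables with total variance $\sigma^2$, whose third absolute moments sum to $\tau$. It is within $C\tau/\sigma^3$ of $\mathcal N(0,\sigma^2)$ in Kolmogorov distance, and within $C\tau/\sigma^2$ in Wasserstein-1 distance.
- **Prékopa's theorem** (Prékopa, 1973). Integrating out variables preserves log-concavity.
- **Gaussian log-Sobolev inequality** (Gross, 1975). If $L$ is a smooth positive density with respect to $\gamma$, then $\int L\log L\,d\gamma\le\frac12\int|\nabla L|^2/L\,d\gamma$.
- **Hellinger distance.** The quantity $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ is subadditive over products, and $d_{\rm TV}^2\le H^2\le\int(q-q')^2/q$.

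### A.1 The projection and its regularization

The left side of (3) is negative at $b=1$, where $m<0.3$, and positive at $b=2$. Take a root in $(1,2)$ and define $f$ by (4). Equation (3) says that $f$ is continuous at $b$. It is convex because $\beta/6<0<h'(b)$ and $h$ is convex on $[b,\infty)$.

Put $r=f-h$ and
$$Q(x)=\tfrac16\big[(\alpha x-\beta)\Phi(x)+(\alpha-x)\phi(x)\big]\quad(x\le b),\qquad Q(x)=0\quad(x>b).$$
For $x<b$,
$$6Q'=\alpha\Phi+(x^2-1-\beta)\phi,\qquad Q''=r\phi.$$
Substituting $\alpha$ and $\beta$ and using (3) gives $Q(b)=Q'(b)=Q''(b)=0$.

We claim that $Q\ge0$. On $(-\infty,b]$, the function $r$ is a cubic with a root at $b$, so $Q''$ has at most two zeros in $(-\infty,b)$. Both $Q$ and $Q'$ vanish at $-\infty$ and at $b$. By Rolle's theorem, a zero of $Q$ in $(-\infty,b)$ would force three zeros of $Q''$ there. Since $Q>0$ near $-\infty$, the claim follows.

Consequently $\langle r,\psi\rangle=\int Q''\psi\,dx\ge0$ for convex Lipschitz $\psi$, and by monotone approximation for all convex $\psi\in L^2(\gamma)$. Equality holds if $\psi$ is affine on $(-\infty,b]$. Thus $f$ is the projection in Definition 3.1, which also shows that $b$ is unique, and
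$$\langle f,1\rangle=\langle r,1\rangle=\langle r,f\rangle=0,\qquad \langle f,h\rangle=\kappa^2.\tag{7}$$

Next define
$$Q_\varepsilon(x)=\chi(\varepsilon^{1/6}x)\big[1-\chi(\varepsilon^{-2/3}(x-b))\big]Q(x),\qquad r_\varepsilon=Q_\varepsilon''/\phi.$$
The function $Q_\varepsilon$ is smooth, nonnegative and compactly supported. Integration by parts shows that $h_\varepsilon$ and $r_\varepsilon$ are orthogonal to $1$ and to $x$.

For $x<b$ and $i\le4$, we have $|Q^{(i)}|\le C(1+|x|)^{i+1}\phi$. Near $b$, we also have $|Q^{(i)}|\le C|x-b|^{3-i}$ for $i\le3$. Leibniz's rule gives, for $g\in\{h_\varepsilon,r_\varepsilon\}$,
$$|g|\le C(1+|x|)^3,\qquad |g'|\le C(1+|x|)^4,\qquad |g''|\le C(1+|x|)^5+C\varepsilon^{-2/3}.$$
These functions vanish for $|x|>2\varepsilon^{-1/6}$. Hence $\varepsilon g$ and its first two derivatives are uniformly $O(\varepsilon^{1/6})$. It follows that, for $t\in[0,1]$,
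$$\rho^\pm_{\varepsilon,t}(x)=\big(1+\varepsilon h_\varepsilon(x)\pm t\varepsilon r_\varepsilon(\pm x)\big)\phi(x)$$
are log-concave probability densities between $\phi/2$ and $3\phi/2$. We also have
$$|\rho_\varepsilon^{(i)}(x)|\le C(1+|x|)^i\phi(x)\quad(i\le2),\qquad \|h_\varepsilon-h\|_2+\|r_\varepsilon-r\|_2\le C\varepsilon.\tag{8}$$
For the last bound, the cutoff near $b$ changes $r$ by $O(\varepsilon^{2/3})$ on an interval of length $O(\varepsilon^{2/3})$. The tail cutoffs contribute less than any power of $\varepsilon$.

Write $\mu_t^\pm$ for the product measure with factors $\rho^\pm_{\varepsilon_k,t}$. At $t=0$, both measures equal the law $\mu$ of $X$.

### A.2 Proof of Proposition 1

**Lemma 1 (Near concavity).** *Let $w\ge0$ be log-concave on $\mathbb R$, and suppose $\delta=\|w-1\|_2<\infty$. Then $\langle w,r_\varepsilon\rangle\le C\delta^{3/2}$.*

*Proof.* Cauchy–Schwarz gives $\langle w,r_\varepsilon\rangle=\langle w-1,r_\varepsilon\rangle\le C\delta$. We may therefore assume that $\delta$ is positive and small. Define $\ell>0$ by $e^{-\ell^2/2}=\delta^{9/5}$.

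Every unit interval in $[-\ell-3,\ell+3]$ has Gaussian measure at least $\phi(\ell+3)>4\delta^2$. By Chebyshev's inequality, it contains a point where $|w-1|\le1/2$, and hence $|\log w|\le1$. Choose such a point in each of
$$[-\ell-3,-\ell-2],\quad[-\ell-1,-\ell],\quad[\ell,\ell+1],\quad[\ell+2,\ell+3].$$
The chords of $\log w$ through the first two points and through the last two have slopes in $[-2,2]$. By concavity, $\log w$ is 2-Lipschitz on $[-\ell,\ell]$, and so $|\log w|\le3$ there. Concavity also gives $w(x)\le e^{3+2(|x|-\ell)}$ for $|x|>\ell$.

Let $\psi=\log w$ on $[-\ell,\ell]$, extended with slope $2$ on the left and $-2$ on the right. This function is concave. We have
$$|w-1-\psi|\le\begin{cases}C|w-1|^{3/2},&|x|\le\ell,\\ Ce^{2(|x|-\ell)},&|x|>\ell.\end{cases}$$
Since $\phi(\ell+u)\le\phi(\ell)e^{-u^2/2}$ for $u\ge0$,
$$\|w-1-\psi\|_{6/5}\le C\delta^{3/2}+C\big(e^{-\ell^2/2}\big)^{5/6}\le C\delta^{3/2}.$$
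Finally, $\langle1+\psi,r_\varepsilon\rangle=\int\psi Q_\varepsilon''\,dx\le0$ and $\|r_\varepsilon\|_6\le C$. Hölder's inequality finishes the proof. ∎

**Lemma 2 (Spreading the coordinates).** *For every convex Borel set $A$,*
$$\mu_1^+(A)-C\eta\le\mu(A)\le\mu_1^-(A)+C\eta.$$

*Proof.* We may assume that $A$ has positive volume. Put $a=a(t)=\mu_t^+(A)$, and let $u_k(y)$ be the probability of $A$ under $\mu_t^+$ given $x_k=y$. By Prékopa's theorem, $u_k$ is log-concave. Differentiating the product density gives
$$a'(t)=\sum_k\varepsilon_k\langle u_k,r_{\varepsilon_k}\rangle.$$

The functions $u_k(x_k)-a$ are the projections of $\mathbf 1_A$ onto mutually orthogonal subspaces of $L^2(\mu_t^+)$. Their squared norms therefore sum to at most $a$. Since $\phi\le2\rho^+_{\varepsilon_k,t}$, the numbers $\delta_k=\|u_k/a-1\|_2$ satisfy $\sum_k\delta_k^2\le2/a$. Lemma 1 and Hölder's inequality yield
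$$a'(t)\le Ca\sum_k\varepsilon_k\delta_k^{3/2}\le Ca\,\eta\,(2/a)^{3/4}\le C\eta.$$
Integrating over $t$ proves the first inequality.

Along $\mu_t^-$, the derivative is $-\sum_k\varepsilon_k\langle u_k(-\,\cdot),r_{\varepsilon_k}\rangle$, with $u_k$ now defined under $\mu_t^-$. Reflection preserves log-concavity, so the same argument shows that this is at least $-C\eta$. ∎

**Lemma 3 (Likelihood ratios).** *We have*
$$d_{\rm TV}(\mu_1^\pm,\gamma)=\Psi(\theta)+O(\eta),\qquad \gamma(A_*)-\mu(A_*)\ge\Psi(\theta)-C\eta.$$

*Proof.* Write $S_g=\sum_k\varepsilon_kg(x_k)$ and $y=\kappa^2\theta^2/2$, so that $A_*=\{S_f\le y\}$. Each of $\mu,\mu_1^+,\mu_1^-$ has a density $L=\prod_k(1+\varepsilon_kg_k(x_k))$ with respect to $\gamma$, where
$$\langle g_k,1\rangle=0,\qquad|\varepsilon_kg_k|\le\tfrac12,\qquad\|g_k\|_3\le C,\qquad\|g_k-g\|_2\le C\varepsilon_k.$$
Here $g$ is $h$, $f$, or $-f(-\,\cdot)$, respectively.

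*Case 1: $\theta^2>\eta$.* Put $\tau=\sum_k\varepsilon_k^3$. For $\mu_1^\pm$, Taylor expansion shows that $\log L$ has mean $-y+O(\tau)$ under $\gamma$ and mean $y+O(\tau)$ under $\mu_1^\pm$. Under either measure it is a sum of independent terms, with total variance $\kappa^2\theta^2+O(\tau)$ and third absolute moments summing to $O(\tau)$. By (7), the same statements hold for $S_f-y$ under $\gamma$ and $\mu$.

By (2), $\tau/\theta^2\le\eta$ is small, and
$$\tau/\theta^3+\tau/\theta\le\eta^2/\theta^2+\eta^2\le2\eta.$$
By the Berry–Esseen inequality, each statistic is nonpositive with probability $\Phi(\kappa\theta/2)+O(\eta)$ under $\gamma$, and $\Phi(-\kappa\theta/2)+O(\eta)$ under the other measure. Total variation is attained on $\{\log L\le0\}$, so both claims follow.

*Case 2: $\theta^2\le\eta$.* Now $\Psi(\theta)=\kappa\theta/\sqrt{2\pi}+O(\eta)$. Expanding $L$ into orthogonal products gives
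$$\|L-1-S_g\|_2\le C\theta^2+C\eta^2\le C\eta.$$
In the rest of the proof, expectations are under $\gamma$. If $g$ is centered, $\|g\|_2\ge\kappa$ and $\|g\|_3\le C$, then by (2),
$$S_g\text{ is within }C\eta^2/\theta\text{ of }\mathcal N(0,\theta^2\|g\|_2^2)\text{ in Wasserstein-1 distance.}\tag{9}$$
Hence $d_{\rm TV}(\mu_1^\pm,\gamma)=\frac12\mathbb E|L-1|=\kappa\theta/\sqrt{2\pi}+O(\eta)$.

For the second claim, $h=f-r$ gives
$$\gamma(A_*)-\mu(A_*)=\mathbb E\big[(S_f-S_r)\mathbf 1_{\{S_f>y\}}\big]+O(\eta).$$
The contribution of $S_f$ is at least $\mathbb E(S_f)_+-y=\kappa\theta/\sqrt{2\pi}+O(\eta)$. To bound that of $S_r$, take $t=\eta/\theta\le1$. By (7), $\kappa\le\|f+tr\|_2\le\kappa+Ct^2$. Convexity of the positive part and (9) give
$$t\,\mathbb E\big[S_r\mathbf 1_{\{S_f>y\}}\big]\le\mathbb E(S_{f+tr}-y)_+-\mathbb E(S_f-y)_+\le C\theta t^2+C\eta^2/\theta.$$
Dividing by $t$ bounds this contribution by $C\eta$. ∎

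*Proof of Proposition 1.* Lemma 2 and the first part of Lemma 3 give $|\mu(A)-\gamma(A)|\le\Psi(\theta)+C\eta$ for every convex $A$. The second part of Lemma 3 gives the matching lower bound on $A_*$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Auxiliary lemmas

The first lemma lets us treat any two directions of $X$ as independent Gaussians.

**Lemma 4 (Gaussian directions).** *Let $\Pi$ be an orthogonal projection of rank at most two, and let $X^\Pi=(I-\Pi)X+\Pi Z$, with $Z$ independent of $X$. Then $d_{\rm TV}(X,X^\Pi)\le C\eta$. Also, $d_{\rm TV}(X,X+v)\le C|v|$ for every $v\in\mathbb R^K$.*

*Proof.* Let $L=d\mu/d\gamma$. Apply the log-Sobolev inequality to the conditional law of $\Pi X$ given $(I-\Pi)X$, and average. This gives
$$\mathrm{KL}(X\,\|\,X^\Pi)\le\tfrac12\mathbb E|\Pi\nabla\log L(X)|^2.$$
The coordinates of $\nabla\log L(X)$ are independent. The $k$th has mean $\varepsilon_k\langle h_{\varepsilon_k}',1\rangle=\varepsilon_k\langle h_{\varepsilon_k},x\rangle=0$ and variance at most $C\varepsilon_k^2$. The right side is thus at most $C\sum_k\Pi_{kk}\varepsilon_k^2\le C\eta^2$. Pinsker's inequality proves the first claim.

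By (8), the variables $(\rho'_{\varepsilon_k}/\rho_{\varepsilon_k})(X_k)$ are centered and have bounded variance. They are independent, so the derivative of the density of $X$ in direction $v$ has $L^1(dx)$ norm at most $C|v|$. This proves the second claim. ∎

Let $N^\circ$ have independent Poisson coordinates with means $\nu_k$, and put $Y_k=\nu_k+X_k/\varepsilon_k$. Given $Y$, independently round each $Y_k$ to a neighboring integer $R_k$, with $\mathbb E[R_k\mid Y]=Y_k$.

**Lemma 5 (Rounding).** *We have $d_{\rm TV}(R,N^\circ)\le C\eta^2$. For every convex Borel set $A$,*
$$\mathbb P\big(\mathbf 1_A(R)\ne\mathbf 1_A(Y)\big)\le C\eta.$$

*Proof. Step 1: the law of $R$.* Fix $k$ and an integer $j$, and write $\varepsilon=\varepsilon_k$ and $x=\varepsilon(j-\nu_k)$. Then
$$\mathbb P(R_k=j)=\varepsilon\int_{-1}^1(1-|u|)\rho_\varepsilon(x+\varepsilon u)\,du.$$
For $|x|\le\varepsilon^{-1/6}$, Taylor's formula and (8) show that this equals
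$$\varepsilon\phi(x)\big[1+\varepsilon h(x)+O(\varepsilon^2(1+x^6))\big].$$
Stirling's formula gives the same expansion for $\mathbb P(N_k^\circ=j)$. By Gaussian and Poisson tail bounds, both laws give mass $O(\varepsilon^4)$ to the other values of $j$. Their squared Hellinger distance is therefore $O(\varepsilon^4)$. Summing over $k$ proves the first claim.

*Step 2: the mass near a convex set.* Assume $A\ne\emptyset$, and let $d(y)$ be the distance from $y$ to $A$. We show that
$$\mathbb P(0<d(Y)\le t)\le C\eta t\qquad(t>0).\tag{10}$$
Let $q$ be the density of $Y$, and let $\Delta$ denote the Laplacian. By (8) and independence,
$$\int|\Delta q|\,dy=\mathbb E\Big|\sum_k\varepsilon_k^2\frac{\rho_{\varepsilon_k}''}{\rho_{\varepsilon_k}}(X_k)\Big|\le C\eta^2,$$
since the summands are centered.

We may assume $t\le1/\eta$. For $u>0$, let $\psi$ be the $C^{1,1}$ function that vanishes on $[0,u]$ and has
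$$\psi''=\mathbf 1_{(u,u+t]}-t\eta\,\mathbf 1_{(u+t,u+t+1/\eta]}.$$
Then $\psi'\ge0$ and $0\le\psi\le t/\eta$. The function $d$ is convex, and on $\{d\ge u/2\}$ its gradient is Lipschitz and has norm one. Thus $\psi\circ d$ has bounded weak derivatives through order two, and almost everywhere
$$\Delta(\psi\circ d)=\psi''(d)+\psi'(d)\Delta d\ge\psi''(d).$$
Integration by parts gives
$$\mathbb P(u<d(Y)\le u+t)-t\eta\le\int\psi(d)\,\Delta q\,dy\le Ct\eta.$$
Letting $u\downarrow0$ proves (10).

*Step 3: entering $A$.* Suppose that, given $Y$, the vector $\xi$ has independent centered coordinates in $[-2,2]$. If $d(Y)>0$ and $Y+\xi\in A$, then $-\xi\cdot\nabla d(Y)\ge d(Y)$. By Hoeffding's inequality, this has conditional probability at most $e^{-d(Y)^2/8}$. The boundary of $A$ has volume zero, so (10) yields
$$\mathbb P(Y\notin A,\ Y+\xi\in A)\le\int_0^\infty\frac t4e^{-t^2/8}\,C\eta t\,dt\le C\eta.\tag{11}$$
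This applies in particular to $\xi=R-Y$.

*Step 4: leaving $A$.* Let $\xi=R-Y$. Given $(Y,\xi)$, choose independent $V_k\in\{-2,2\}$ with means $\xi_k$. Given $Y$ alone, the $V_k$ are independent and centered. Hence $V$ is uniform on $\{-2,2\}^K$ and independent of $Y$.

Condition on $(Y,\xi)$ with $R\notin A$. Choose a unit vector $a$ such that $a\cdot z\le a\cdot R$ for all $z\in A$, and put $U=a\cdot(V-\xi)$. Each $V_k-\xi_k$ is a centered two-point variable with probabilities in $[1/4,3/4]$, so its kurtosis is at most $3$. Therefore $\mathbb EU^4\le3(\mathbb EU^2)^2$. Hölder's inequality and $\mathbb EU=0$ give
$$\tfrac13\mathbb EU^2\le(\mathbb E|U|)^2=4(\mathbb EU_+)^2\le4\,\mathbb EU^2\;\mathbb P(U>0).$$
Thus $\mathbb P(U>0)\ge1/12$, and $U>0$ implies $Y+V\notin A$. Removing the conditioning,
$$\begin{aligned}\mathbb P(Y\in A,\ R\notin A)&\le12\,\mathbb P(Y\in A,\ Y+V\notin A)\\&\le12\,\mathbb P(Y\notin A,\ Y+V\in A)+12\,d_{\rm TV}(Y,Y+V).\end{aligned}$$
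The first term is $O(\eta)$ by (11). For the second, (8) gives
$$\big|\tfrac12\rho_\varepsilon(x+2\varepsilon)+\tfrac12\rho_\varepsilon(x-2\varepsilon)-\rho_\varepsilon(x)\big|\le C\varepsilon^2(1+x^2)e^{|x|}\phi(x).$$
The squared Hellinger distance in coordinate $k$ is thus $O(\varepsilon_k^4)$, and $d_{\rm TV}(Y,Y+V)\le C\eta^2$. ∎

**Lemma 6 (Multinomial counts).** *If $p_0\ge1/2$ or $p_0=0$, then $d_c(\widehat N,BX)\le C\eta$. For every $p_0$, with $X$ independent of $N$,*
$$d_c\big(\widehat N,\ PX+(s\cdot\widehat N)s\big)\le C\eta.\tag{12}$$

*Proof. Step 1: the case $p_0\ge1/2$.* If $z$ has coordinate sum $j$, then
$$\mathbb P(N=z)=\mathbb P(N^\circ=z)\,\frac{\mathbb P(\mathrm{Poi}(np_0)=n-j)}{\mathbb P(\mathrm{Poi}(n)=n)}.$$
The local limit theorem states that $\mathbb P(\mathrm{Poi}(\nu)=i)=\nu^{-1/2}\phi((i-\nu)/\sqrt\nu)+O(1/\nu)$, uniformly in $i$. So the ratio above is $g(j)+O(n^{-1/2})$, where
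$$g(j)=p_0^{-1/2}\exp\Big(-\frac{(j-n_{\rm eff})^2}{2np_0}\Big).$$
Consequently, for every Borel set $A$,
$$\mathbb P(N\in A)=\mathbb E\Big[g\Big(\sum_kN_k^\circ\Big)\mathbf 1_A(N^\circ)\Big]+O(n^{-1/2}).\tag{13}$$

The function $g$ is bounded by $\sqrt2$ and is $Cn^{-1/2}$-Lipschitz. Also, $\mathbb E|\sum_k(R_k-Y_k)|\le\sqrt K$. Lemma 5 and (2) now give, for convex $A$,
$$\mathbb P(\widehat N\in A)=\mathbb E\big[g(n_{\rm eff}+\sqrt{n_{\rm eff}}\,s\cdot X)\,\mathbf 1_A(X)\big]+O(\eta).$$
By Lemma 4, we may replace $X$ by $X^\Pi$, where $\Pi=ss^\top$. The weight $g$ changes the law of the independent coordinate $s\cdot X^\Pi$ from $\mathcal N(0,1)$ to $\mathcal N(0,p_0)$. The expectation then equals $\mathbb P(BX^\Pi\in A)$, which is $\mathbb P(BX\in A)+O(\eta)$ by Lemma 4.

*Step 2: conditioning on a block total.* We regard subvectors as vectors in $\mathbb R^K$, padded with zeros. For a set $J$ of classes, put $p_J=\sum_{k\in J}p_k$, $\eta_J^4=\sum_{k\in J}\varepsilon_k^4$, and $s_J=(\sqrt{p_k/p_J})_{k\in J}$. Let $P_J$ be the orthogonal projection onto the vectors supported on $J$ and orthogonal to $s_J$.

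Suppose the assertion for $p_0=0$ holds with constant $C_1$ for $|J|$ classes, and that $\sqrt{10/9}\,\eta_J\le\eta_0$. We claim that
$$d_c\big(\widehat N,\ P_JX+(s_J\cdot\widehat N)s_J+\widehat N_{J^c}\big)\le\sqrt{10/9}\,C_1\eta_J+C\eta,\tag{14}$$
where $C$ does not depend on $C_1$.

Let $\omega=\sum_{k\in J}N_k/(np_J)$. Then
$$\mathbb E|\omega-1|\le(np_J)^{-1/2}\le\eta/\sqrt{|J|}.$$
In particular, $\mathbb P(|\omega-1|>1/10)\le10\eta$. Outside this event, condition on $\omega$ and $N_{J^c}$. The vector $N_J$ is then multinomial with fixed total and means $\omega\nu_k$. By hypothesis, $\widehat N_J$ is within $C_1\eta_J/\sqrt\omega$, in $d_c$, of
$$P_J(\sqrt\omega X')+(s_J\cdot\widehat N)s_J,$$
where the $X_k'$, $k\in J$, are independent with densities $\rho_{\varepsilon_k/\sqrt\omega}$.

By (8), the Hellinger distance between $X_k'$ and $X_k$ is at most $C(|\omega-1|+\varepsilon_k^2)$. Rescaling by $\sqrt\omega$ adds at most $C|\omega-1|$, because the Fisher information for scale, $\int(\rho_\varepsilon+x\rho_\varepsilon')^2/\rho_\varepsilon\,dx$, is bounded. Therefore
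$$d_{\rm TV}(\sqrt\omega X',X_J)\le C\big(\sqrt{|J|}\,|\omega-1|+\eta^2\big).$$
Sections of convex sets are convex, so averaging over the conditioning proves (14).

*Step 3: the case $p_0=0$.* We prove the bound $C_1\eta$ by induction on $K$. For $K=1$, both vectors vanish. For $K\ge2$, let $J$ contain the $\lceil K/2\rceil$ classes of largest mass, and let $F=J^c$. Then $p_J\ge1/2$ and $\eta_J^4\le\frac23\eta^4$, so $\sqrt{10/9}\,\eta_J\le0.96\eta$.

Since the total count is fixed, $s_J\cdot\widehat N=-\sqrt{p_F/p_J}\,s_F\cdot\widehat N$. Given $X_J$, the comparison vector in (14) is therefore an affine function of $\widehat N_F$. Step 1 applies to $N_F$, with $p_J$ in the role of $p_0$. At a cost of $C\eta$, it replaces $\widehat N_F$ by $P_FX+\sqrt{p_J}(s_F\cdot X)s_F$. The resulting vector is
$$P_JX+P_FX+(s_F\cdot X)v,\qquad v=\sqrt{p_J}\,s_F-\sqrt{p_F}\,s_J.$$
On the other hand,
$$BX=PX=P_JX+P_FX+(v\cdot X)v.$$
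These two vectors have the same law once $X$ is replaced by $X^\Pi$, where $\Pi$ projects onto $\operatorname{span}(s_J,s_F)$. Lemma 4 thus gives
$$d_c(\widehat N,BX)\le(0.96\,C_1+C)\eta.$$
Taking $C_1=25C$ closes the induction.

Finally, (12) is (14) with $J=\{1,\dots,K\}$. If $\sqrt{10/9}\,\eta>\eta_0$, it is trivial. ∎

#### A.3.2 Proof of the main theorem

We first prove (6). Let $y=s\cdot\widehat N=(\sum_kN_k-n_{\rm eff})/\sqrt{n_{\rm eff}}$. By (12), $W_n$ is within $C\eta$ of $T(PX+ys)$ in $d_c$.

The total count is binomial. The univariate Wasserstein bound provides a coupling of $y$ with $y'\sim\mathcal N(0,p_0)$, independent of $X$, such that $\mathbb E|y-y'|\le C/\sqrt{n_{\rm eff}}$. If $p_0=0$, both variables are zero. Define
$$w=s-\frac{\sqrt{n_{\rm eff}}}{K}\,\boldsymbol\varepsilon.$$
Since $s\cdot\boldsymbol\varepsilon=K/\sqrt{n_{\rm eff}}$ and $T\boldsymbol\varepsilon=0$,
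$$w\perp s,\qquad Tw=Ts,\qquad |w|\le\sqrt{n_{\rm eff}}\,\theta/K\le\sqrt{n_{\rm eff}}\,\eta.$$
Thus $T(PX+ys)=TP(X+yw)$. By the translation bound in Lemma 4, replacing $y$ by $y'$ costs at most $C|w|\,\mathbb E|y-y'|\le C\eta$. The vector $PX+y's$ has the law of $BX^\Pi$ with $\Pi=ss^\top$. Another application of Lemma 4 proves (6).

To prove (5), note first that $d_c(TBX,TBZ)\le d_c(X,Z)$. For the reverse comparison, let $\Pi$ project onto $\operatorname{span}(s,\boldsymbol\varepsilon)$. Since $I-\Pi$ vanishes on $\ker T$, there is a matrix $M$ with $MT=I-\Pi$. Since it also vanishes on $s$, we have $MTB=I-\Pi$. Applying $M$ and then adding an independent standard Gaussian vector in the range of $\Pi$ gives
$$d_c(TBX,TBZ)\ge d_c\big((I-\Pi)X,(I-\Pi)Z\big)\ge d_c(X^\Pi,Z)\ge d_c(X,Z)-C\eta.$$
Together with (6), this shows that $|d_c(W_n,G)-d_c(X,Z)|\le C\eta$. Proposition 1 now gives (5). ∎

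## B Proofs of Section 4

### B.1 A coupling

For $t\ge0$, let $\Lambda(t)=\operatorname{sgn}(t-1)\sqrt{2(t\log t-t+1)}$. The binomial inequalities of Zubkov and Serov (2013) give, in the Poisson limit,
$$\Phi\big(\sqrt\nu\,\Lambda(j/\nu)\big)\le\mathbb P(\mathrm{Poi}(\nu)\le j)\le\Phi\big(\sqrt\nu\,\Lambda((j+1)/\nu)\big),\qquad j=0,1,\dots$$
Extend $\Lambda^{-1}$ by zero below $-\sqrt2$, and construct $N_k^\circ$ from $Z_k$ by the quantile transformation. The inequalities imply
$$\big|N_k^\circ-\nu_k\Lambda^{-1}(Z_k/\sqrt{\nu_k})\big|\le1.$$
Near zero, $\Lambda^{-1}(z)=1+z+z^2/6+O(|z|^3)$. Since $\Lambda^{-1}$ grows at most quadratically, $|\Lambda^{-1}(z)-1-z|\le Cz^2$ on $\mathbb R$.

Put $\Gamma_k=\nu_k+\sqrt{\nu_k}Z_k$ and $\xi_k=N_k^\circ-\Gamma_k$. The $\xi_k$ are independent and centered, and
$$|\xi_k|\le C(1+Z_k^2),\qquad \xi_k=Z_k^2/6+O(1)\quad\text{if }\nu_k\ge1\text{ and }|Z_k|\le\nu_k^{1/6}.\tag{15}$$
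We write $\star$ for the index $k^\star$. For $y\in\mathbb R$ and $u\ge0$, splitting according to $i\le|Z_\star|<i+1$ gives
$$\mathbb P\big(|\Gamma_\star-y|\le u+C(1+Z_\star^2)\big)\le\frac{C}{\sqrt{\nu_\star}}\sum_{i\ge0}(u+1+i^2)\phi(i)\le\frac{C(1+u)}{\sqrt{\nu_\star}}.\tag{16}$$

### B.2 Proof of Theorem 2

*Upper bound.* We may assume $\log(eK)\le\sqrt{\nu_\star}$. By Bernstein's inequality, a class with $\nu_j<\nu_\star/2$ ties or beats $k^\star$ with probability at most $e^{-c\nu_\star}$. The same holds in the Gaussian model. Discarding all such classes changes both probabilities by at most $Ke^{-c\nu_\star}\le C/\sqrt{\nu_\star}$. We may therefore assume that $K\le2n/\nu_\star$, and $p_0\ge1/2$ still holds.

Let $A=\{z:\max_{j\ne\star}z_j\ge z_\star\}$. Equation (13) gives $P_{\rm adv}$ up to $O(n^{-1/2})$. Weighting the law of $\Gamma$ by $g(\sum_k\Gamma_k)$ produces the Gaussian law with the mean and covariance of $N$. Hence
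$$\widetilde P_{\rm adv}=\mathbb E\Big[g\Big(\sum_k\Gamma_k\Big)\mathbf 1_A(\Gamma)\Big].$$
The two weights are bounded by $\sqrt2$, and their expected absolute difference is at most
$$Cn^{-1/2}\,\mathbb E\Big|\sum_k\xi_k\Big|\le C\sqrt{K/n}\le C/\sqrt{\nu_\star}.$$
The two indicators can differ only if
$$\Big|\Gamma_\star-\max_{j\ne\star}\Gamma_j\Big|\le|\xi_\star|+\max_{j\ne\star}|\xi_j|.$$
Condition on $(Z_j)_{j\ne\star}$ and apply (15) and (16). This event has probability at most
$$C\big(1+\mathbb E\max_jZ_j^2\big)/\sqrt{\nu_\star}\le C\log(eK)/\sqrt{\nu_\star}.$$

*Lower bound.* Fix a large $K$ and put $a=\sqrt{2\log K}$. Take $\nu_j=\nu$ for $j\ne\star$ and $\nu_\star=\nu+a\sqrt\nu$, with $\nu$ sufficiently large in terms of $K$. As $n\to\infty$ with these means fixed, $p_{\rm loc}\to0$ and
$$P_{\rm adv}-\widetilde P_{\rm adv}\longrightarrow\mathbb P(N^\circ\in A)-\mathbb P(\Gamma\in A).$$

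Let $U=\max_{j\ne\star}Z_j$ and
$$V=\Gamma_\star-\max_{j\ne\star}\Gamma_j=\sqrt{\nu_\star}Z_\star+\sqrt\nu\,(a-U).$$
Then $\Gamma\in A$ exactly when $V\le0$. Outside an event of probability at most $\nu_\star^{-1/2}$, all $|Z_k|\le\nu^{1/6}$. There, (15) shows that $N^\circ\in A$ whenever $V\le U^2/6-C(1+Z_\star^2)$. Applying (16) conditionally on $U$,
$$\mathbb P(N^\circ\in A)-\mathbb P(\Gamma\in A)\ge\mathbb P(0<V\le U^2/6)-C/\sqrt{\nu_\star}.$$

For large $K$, we have $|U-a|\le1$ with probability at least $1/2$. Given such a $U$, the event $0<V\le U^2/6$ says that $Z_\star$ lies in a subinterval of $[-2,2]$ of length $U^2/(6\sqrt{\nu_\star})$. The right side is therefore at least $(c\log K-C)/\sqrt{\nu_\star}$. For large $K$, choosing $n$ sufficiently large proves the claim. ∎
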